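\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of the Error Bound for Network Learning from High Dimensional Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Zhang and Guan (2020) fit a high dimensional, nonstationary Hawkes process by a spline group lasso, and their main theorem bounds the error of the fitted intensities. We show that this theorem is false as printed, because it omits the variance of the spline coefficients. We restore that term and give a short, self-contained proof of the corrected theorem. When the number of basis functions is $O(\log p)$, it has the printed penalty, rate and probability. The probabilistic input is their concentration inequality for second order statistics, which we prove in a stronger form by resampling one block of the driving Poisson process. No mixing theory is used. A Fourier transform then controls the design matrix, and a first difference removes the background intensity.
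\end{abstract}

\section{Introduction}
Event times recorded at many nodes, such as the spike trains of a population of neurons, reveal which nodes excite or inhibit one another. Cai, Zhang and Guan (2020), henceforth CZG, describe such data by a nonlinear Hawkes process with a time-varying background, and fit it by penalized least squares. Their main result is the error bound in their Theorem 3. It rests on the concentration inequalities in their Theorem 2, and their results on selection and testing are derived from it. Throughout, we refer to the arXiv text of CZG.

The existing argument is long for two reasons. \textit{First}, concentration is obtained by the method of Chen et al.\ (2017). One builds the process by iteration, couples it to first and to second order, bounds its $\tau$-dependence coefficients, and invokes the Bernstein inequality of Merlev\`ede et al.\ (2011) for weakly dependent sequences. \textit{Second}, the restricted eigenvalue condition needs a separate stochastic analysis of the interaction between the background and the transfer functions.

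Related work uses similar tools. Hansen et al.\ (2015) analyze the lasso for linear Hawkes processes through the cluster representation. Wang et al.\ (2025) extend the inequality of Chen et al. Baars et al.\ (2026) use first and second order couplings for linear graphon Hawkes processes. Davis and Kresin (2026) combine coupling with logarithmic blocking in fixed dimension. The last two papers allow unbounded intensities, which CZG and the present article do not.

We establish the following results.
\begin{description}
\item 1. (Concentration inequalities.) First and second order statistics have sub-Gaussian moments up to order $T^{1/4}$. This contains the second order inequality of CZG in full. The proof needs only a first order coupling and Taylor's formula.
\item 2. (Need for a correction.) The first order inequality and the error bound of CZG are both false as printed.
\item 3. (Non-asymptotic error bound.) We prove the corrected bound, as an oracle inequality with leading constant one. The proof involves no cone condition, covering argument or case analysis.
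\end{description}
Apart from elementary inequalities, we quote only textbook facts on Poisson thinning, the exponential martingale of a counting process, Gaussian moments and B-splines.

The individual devices have earlier sources. The coupling is that of Br\'emaud and Massouli\'e (1996) and Chen et al.\ (2017). Resampling one innovation to bound a martingale difference appears in Wu (2005) and Dedecker and Fan (2015), and our truncation follows Fan et al.\ (2017). Fourier bounds for sample Toeplitz forms are used by Xiao and Wu (2012). Differencing comes from partially linear regression (Yatchew, 1997), and the Gaussian linearization of a norm is as in Hsu et al.\ (2012). The last step is the usual group lasso argument (Lounici et al., 2011), with an eigenvalue bound in the form used by Raskutti et al.\ (2010).

Sections 2 and 3 recall the model and the estimator. Section 4 states the results, and Section 5 discusses their scope. Complete proofs follow the references.

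\section{Model}
\subsection{Notation}
Write $[p]=\{1,\ldots,p\}$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. For a random scalar or vector, $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. Functions of time are extended by zero outside their domains. We write $\|g\|_2$ for the $L^2(\R)$ norm and $V(g)$ for the total variation on $\R$. For $T\ge1$, put
\[
\langle f,g\rangle_T=\frac1T\int_0^Tfg\,\dd t,\qquad \|f\|_T^2=\langle f,f\rangle_T,\qquad
(g*N_k)(t)=\int_{[0,t)}g(t-u)\,\dd N_k(u).
\]
The model and the bases may vary with $T$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\lambda_{\max},\Lambda_{\min},\rho,b$ below, on the spline orders, and on the constant in the condition $\log p=O(T^{1/5})$.

\subsection{The multivariate Hawkes process model}
The counting process $N=(N_j)_{j\in[p]}$ starts empty, is observed on $[0,T]$, and has intensities
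\begin{equation}\label{model}
\lambda_j(t)=h\Big\{\nu_j(t)+\sum_{k=1}^p(\omega_{j,k}*N_k)(t)\Big\}.
\end{equation}
The backgrounds $\nu_j$ and the signed transfer functions $\omega_{j,k}$ are deterministic. Let $\dd M_j=\dd N_j-\lambda_j\dd t$ and $\bar\lambda_j(t)=\E\lambda_j(t)$. Let $\mathcal E_j=\{k:\omega_{j,k}\ne0\}$ and $s=\max(1,\max_j|\mathcal E_j|)$. We number the assumptions as CZG do, and omit the parts that we do not need.

\begin{assumption}
The link $h:\R\to[0,\infty)$ is $1$-Lipschitz.
\end{assumption}

\section{Estimation}
Let $\phi_0$ and $\phi_1$ be normalized B-spline bases on $[0,T]$ and $[0,b]$, of dimensions $m_0$ and $m_1$. As in CZG, the orders are fixed and the knots evenly spaced. Put $m=\max(m_0,m_1)$. If such a basis $\phi$ on an interval $J$ has components $\varphi_1,\ldots,\varphi_r$, then $\varphi_l\ge0$, $\sum_l\varphi_l\le1$ and $V(\varphi_l)\le C$. Moreover (Zhou et al., 1998, Lemma 6.1),
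\begin{equation}\label{spline}
c\,\frac{|\beta|^2}{r}\le\frac1{|J|}\int_J(\beta^\top\phi)^2\,\dd t\le C\,\frac{|\beta|^2}{r},\qquad\beta\in\R^r.
\end{equation}
Set $\Psi_0=\phi_0$ and $\Psi_k=\phi_1*N_k$ for $k\in[p]$. For $\beta=(\beta_0,\ldots,\beta_p)$, write $\Psi^\top\beta=\sum_{k=0}^p\Psi_k^\top\beta_k$. The estimator of CZG is $\hat\lambda_j=\Psi^\top\hat\beta$, where $\hat\beta$ is any minimizer of
\begin{equation}\label{obj}
\|\Psi^\top\beta\|_T^2-\frac2T\int_0^T\Psi^\top\beta\,\dd N_j+\eta_j\sum_{k=1}^p\|\Psi_k^\top\beta_k\|_T .
\end{equation}

\section{Theoretical Properties}
\subsection{Concentration inequalities}
\begin{assumption}
For all $j$ and $t$, $\lambda_j(t)\le\lambda_{\max}$. Each $\omega_{j,k}$ is bounded and vanishes outside $[0,b]$.
\end{assumption}
\begin{assumption}
For some $\rho\in(0,1)$ and all $j$, $\sum_k\int|\omega_{j,k}|\le\rho$.
\end{assumption}

For deterministic measurable functions $f_1,f_2$, consider
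\[
y_k=\frac1T\int_0^Tf_1(t)\,\dd N_k(t),\qquad
y_{j,k}=\frac1T\int_0^T\!\!\int_0^Tf_2(t-t')\,\dd N_k(t')\,\dd N_j(t).
\]

\begin{thm}\label{conc}
Let Assumptions 1--3 hold. Suppose that $|f_1|,|f_2|\le1$ and that $f_2$ vanishes outside $[-b,b]$. For $y=y_k$ or $y=y_{j,k}$, and $1\le q\le T^{1/4}$,
\[
\|y-\E y\|_{L^q}\le C\sqrt{q/T},\qquad\text{and hence}\qquad
\P\big(|y-\E y|\ge eC\sqrt{q/T}\big)\le e^{-q}.
\]
\end{thm}

Rescaling and enlarging $b$ covers every bounded $f_1$ and every bounded $f_2$ of bounded support. The choice $q=T^{1/5}$ gives
\[
\P(|y-\E y|\ge CT^{-2/5})\le\exp(-T^{1/5}).
\]
For $y_{j,k}$, this is the inequality in Theorem 2 of CZG without its prefactor $T$.

For $y_k$, CZG print $T^{-3/5}$ in place of $T^{-2/5}$. That contradicts the central limit theorem for a Poisson process with $f_1=1$. The analogous inequality of Baars et al.\ (2026) has $T^{-2/5}$. CZG also call $f_1,f_2$ predictable, but their proof treats them as deterministic. Some such restriction is necessary: for a Poisson process and $f_1(t)=1\{t>1,N_k([0,1])=0\}$, the statistic $y_k$ does not concentrate.

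\subsection{Non-asymptotic error bound}
Let $C^0$ be the covariance density of $N$ with its diagonal atom removed. Thus, for square-integrable $F=(F_1,\ldots,F_p)^\top$ on $[0,T]$,
\begin{equation}\label{var}
\operatorname{Var}\Big(\sum_k\int F_k\,\dd N_k\Big)=\sum_k\int F_k^2\bar\lambda_k\,\dd u+\iint F(u)^\top C^0(u,v)F(v)\,\dd u\,\dd v .
\end{equation}
\begin{assumption}
For all $k$ and $t$, $\bar\lambda_k(t)\ge\Lambda_{\min}>0$. The double integral in \eqref{var} is nonnegative for every $F$.
\end{assumption}
\begin{assumption}
We have $m_1=O(m_0)$. There are constants $d\ge2$ and $C_1,C_2',C_3'>0$ with the following property. For each $j$, some $\tilde\beta$ with $\tilde\beta_k=0$ for $k\in[p]\setminus\mathcal E_j$ satisfies
$\|\Psi^\top\tilde\beta-\lambda_j\|_T^2\le C_1(s+1)^2m_1^{-2d}$
with probability at least $1-C_2'pT\exp(-C_3'T^{1/5})$.
\end{assumption}

Theorem 3 of CZG takes $\eta_j=(C_2\log p/T)^{1/2}$, $s=o(T^{2/5})$, $\log p=O(T^{1/5})$ and $sm_1=O(T^{4/5})$. It asserts that
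\begin{equation}\label{printed}
\|\hat\lambda_j-\lambda_j\|_T^2\le32\Big\{C_1(s+1)^2m_1^{-2d}+9s\lambda_{\max}\frac{\log p}T\Big\}
\end{equation}
with probability at least $1-C_3p^{-2}-C_4p^2T\exp(-C_5T^{1/5})$. The next result refutes this.

\begin{prop}\label{lower}
Let Assumptions 1--4 hold, with $m_0\le T$ and $T\ge256$. For every choice of $\eta_j$,
\[
\P\big(\|\hat\lambda_j-\lambda_j\|_T^2\ge c\,m_0/T\big)\ge c.
\]
\end{prop}

Take $p=\lceil T\rceil$, $m_0=m_1=\lceil T^{1/2}\rceil$ and $s=O(1)$. Then \eqref{printed} claims an error $O(\log T/T)$ with probability tending to one. In fact the error is at least $cT^{-1/2}$ with probability at least $c$, for every admissible process. One process that meets all the assumptions of CZG is given by $h(x)=\max(x,0)$, $\nu_j=1$ and $\omega_{j,k}=0$. The gap in their proof is that a martingale inequality is applied to the integrand $\Psi^\top\tilde\beta-\hat\lambda_j$, which is not predictable.

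The remedy is to replace $\log p$ by $m+\log p$, in the penalty and in the bound.

\begin{thm}\label{main}
Let Assumptions 1--4 hold, with $p\ge2$, $s=o(T^{2/5})$, $\log p=O(T^{1/5})$ and $sm=o(T)$. There is a constant $C_2$ such that, for all large $T$, the following holds with probability at least $1-4p^{-2}$. For every $j\in[p]$, every $\eta_j\ge\eta_*=\{C_2(m+\log p)/T\}^{1/2}$, and every $\tilde\beta$ with at most $s$ nonzero blocks among $\tilde\beta_1,\ldots,\tilde\beta_p$,
\begin{equation}\label{oracle}
\|\hat\lambda_j-\lambda_j\|_T\le\|\Psi^\top\tilde\beta-\lambda_j\|_T+C\sqrt s\,\eta_j .
\end{equation}
In particular, under Assumption 5 and with $\eta_j=\eta_*$, each $j$ satisfies
\begin{equation}\label{bound}
\|\hat\lambda_j-\lambda_j\|_T^2\le2C_1(s+1)^2m_1^{-2d}+Cs\,\frac{m+\log p}T
\end{equation}
with probability at least $1-4p^{-2}-C_2'pT\exp(-C_3'T^{1/5})$.
\end{thm}

The condition $sm=o(T)$ is weaker than $sm_1=O(T^{4/5})$ when $m_0\asymp m_1$. CZG state only $m_1=O(m_0)$, but the proof of their Lemma S11 bounds the background Gram matrix below by $c/m_1$, which forces $m_0\asymp m_1$. The restriction to large $T$ costs nothing, since their probability bound is void for bounded $T$ once $C_4$ is enlarged. The conclusions compare as follows.
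\begin{description}
\item i. If $m=O(\log p)$, the printed penalty with a large enough constant is allowed in \eqref{oracle}. Under the printed hypotheses we obtain \eqref{printed}, with the printed probability and with a model-dependent constant in place of $9\lambda_{\max}$. If also $m_1^{2d}\log p=o(sT)$, the slack in the first term gives \eqref{printed} with its numerical constants.
\item ii. If $m^{2d+1}=O(sT)$, the approximation term absorbs $sm/T$, so the printed rate holds with the penalty $\eta_*$. This includes the rate $T^{-4/5}+\log p/T$ that CZG highlight for $s=O(1)$, $d=2$ and $m\asymp T^{1/5}$.
\item iii. If $s=O(1)$, Proposition \ref{lower} shows that the added term is necessary. Theorem \ref{main} then gives the printed rate whenever any penalty attains it with probability tending to one.
\end{description}

\section{Discussion}
The second order inequality of CZG has been proved at full strength. Their first order inequality and error bound cannot be proved as printed, and have been proved in corrected form. We do not recover the numerical factor $9\lambda_{\max}$ in general, and we prove necessity of the term $sm/T$ only for bounded $s$. Their results on selection and testing use \eqref{printed}. We have not treated these, and they should be re-examined with the larger penalty.

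\section*{References}
{\small
\begin{description}
\item Baars, J. R., Laeven, R. J. A. and Mandjes, M. R. H. (2026). Graphon Hawkes processes: sparse estimation and network recovery. arXiv:2610.16677.
\item Br\'emaud, P. (1981). \textit{Point Processes and Queues}. Springer.
\item Br\'emaud, P. and Massouli\'e, L. (1996). Stability of nonlinear Hawkes processes. \textit{Ann. Probab.} 24, 1563--1588.
\item Cai, B., Zhang, J. and Guan, Y. (2020). Latent network structure learning from high dimensional multivariate point processes. arXiv:2004.03569. Journal version: \textit{J. Amer. Statist. Assoc.} 119 (2024), 95--108.
\item Chen, S., Shojaie, A., Shea-Brown, E. and Witten, D. (2017). The multivariate Hawkes process in high dimensions: beyond mutual excitation. arXiv:1707.04928.
\item Daley, D. J. and Vere-Jones, D. (2003). \textit{An Introduction to the Theory of Point Processes}, Vol.\ I. Springer.
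\item Davis, L. and Kresin, C. (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.
\item Dedecker, J. and Fan, X. (2015). Deviation inequalities for separately Lipschitz functionals of iterated random functions. \textit{Stochastic Process. Appl.} 125, 60--90.
\item Fan, X., Grama, I. and Liu, Q. (2017). Deviation inequalities for martingales with applications. \textit{J. Math. Anal. Appl.} 448, 538--566.
\item Hansen, N. R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. \textit{Bernoulli} 21, 83--143.
\item Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \textit{Electron. Commun. Probab.} 17, no.\ 52.
\item Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \textit{Ann. Statist.} 39, 2164--2204.
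\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \textit{Probab. Theory Related Fields} 151, 435--474.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \textit{J. Mach. Learn. Res.} 11, 2241--2259.
\item Wang, X., Kolar, M. and Shojaie, A. (2025). Statistical inference for networks of high-dimensional point processes. \textit{J. Amer. Statist. Assoc.} 120, 1014--1024.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \textit{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\item Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. \textit{Ann. Statist.} 40, 466--493.
\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \textit{Econom. Lett.} 57, 135--143.
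\item Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. \textit{Ann. Statist.} 26, 1760--1782.
\end{description}}

\newpage
\appendix
\renewcommand{\thesubsection}{A\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Proofs}
\subsection{Technical lemmas}
By Assumption 2 we may replace $h$ by $\min(h,\lambda_{\max})$, which is still $1$-Lipschitz. Let $\Pi_1,\ldots,\Pi_p$ be independent unit-rate Poisson processes on $(0,\infty)\times[0,\lambda_{\max}]$. Visit their points in time order, and accept $(t,z)\in\Pi_j$ as an event of $N_j$ if $z\le\lambda_j(t)$. The result has intensity \eqref{model} (Br\'emaud and Massouli\'e, 1996, Lemma 3), and the intensity determines the law (Daley and Vere-Jones, 2003, Proposition 7.3.IV). We work with this version of $N$. In particular, each $N_j$ is contained in a Poisson process of rate $\lambda_{\max}$.

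The following lemmas are proved in Sections A5--A8. Theorem \ref{conc} uses only the first two.

\begin{lemma}\label{forget}
Let Assumptions 1--3 hold. Continue two fixed finite configurations on $[0,t_0]$ to processes $N,N'$ by thinning the same Poisson points after $t_0$. For every $j$ and every integer $r\ge0$, the probability that $N_j$ and $N_j'$ differ on $(t_0+rb,t_0+(r+1)b]$ is at most $b\lambda_{\max}\rho^r$.
\end{lemma}

\begin{lemma}\label{mom}
Let $A$ be an event. If $\E(1_Ae^{\theta X})\le e^{\sigma^2\theta^2}$ for all $|\theta|\le1/K$, then $\|1_AX\|_{L^q}\le2(\sigma\sqrt q+Kq)$ for all $q\ge1$.
\end{lemma}

\begin{lemma}\label{design}
Under the conditions of Theorem \ref{main}, for large $T$, the following holds for all $\beta$ on an event of probability at least $1-p^{-2}$. With $f_k=\Psi_k^\top\beta_k$, $f=\sum_{k=0}^pf_k$ and $R=\sum_{k=1}^p\|f_k\|_T$,
\begin{gather}
c|\beta_k|^2/m_1\le\|f_k\|_T^2\le C|\beta_k|^2/m_1,\qquad k\in[p],\label{block}\\
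\Big(\sum_{k=1}^p\|f_k\|_T^2\Big)^{1/2}\le C\|f\|_T+C\big(T^{-2/5}+m_0/T\big)^{1/2}R.\label{re}
\end{gather}
\end{lemma}

\begin{lemma}\label{noise}
Let Assumption 2 hold. Let $H$ be a locally bounded predictable process in $\R^r$, with $r\le T$. Suppose that on an event $B$, for all $\beta\in\R^r$,
\[
\sup_{t\le T}|\beta^\top H(t)|\le T^{1/4}|\beta|_\infty,\qquad\|\beta^\top H\|_T^2\le C|\beta|^2/r.
\]
Then $w=T^{-1}\int_0^TH\,\dd M_j$ satisfies $\sqrt r\,\|1_Bw\|_{L^q}\le C\sqrt{(r+q)/T}$ for $2\le q\le T^{1/4}$.
\end{lemma}

\subsection{Proof of Theorem \ref{conc}}
Let $I_i=((i-1)b,ib]$ and $n=\lceil T/b\rceil$. Let $\F_i$ be generated by all the Poisson points up to time $ib$; it is trivial for $i\le0$. Let $Z_i$ be one plus the number of points of $\Pi_j\cup\Pi_k$ with times in $I_{i-1}\cup I_i$, where $j=k$ if $y=y_k$. Then $Z_i$ is independent of $\F_{i-2}$, and $\E e^{2Z_i}\le C$.

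Write $Ty=\sum_{i=1}^nY_i$, where $Y_i$ collects the events in $I_i$, or the pairs whose later event is in $I_i$. Then $Y_i$ depends only on $(N_j,N_k)$ on $I_{i-1}\cup I_i$, and $|Y_i|\le Z_i^2$. We have
\[
T(y-\E y)=\sum_{i=1}^nD_i,\qquad D_i=\E(Ty\mid\F_i)-\E(Ty\mid\F_{i-1}).
\]

\noindent\textbf{Step 1.} We bound $D_i$. Replace the points of all $p$ Poisson processes in $I_i$ by an independent copy, and mark the resulting quantities with a prime. Then
\[
D_i=\sum_{l=i}^n\E(Y_l-Y_l'\mid\F_i).
\]
For $l=i,i+1$, both $Z_l$ and $Z_l'$ are at most $Z_i$ plus a Poisson variable of bounded mean that is independent of $\F_i$. These two terms contribute at most $CZ_i^2$ in absolute value.

For $l\ge i+2$, condition on $\F_i$ and on the copy. The variable $Z_l=Z_l'$ is independent of both. Lemma \ref{forget} with $t_0=ib$ bounds the conditional probability of $Y_l\ne Y_l'$ by $C\rho^{l-i}$. Since $|Y_l-Y_l'|\le2Z_l^2$, the Cauchy--Schwarz inequality bounds the $l$th term by $C\rho^{(l-i)/2}$. Summing over $l$ gives $|D_i|\le KZ_i^2$ for a constant $K$.

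\medskip\noindent\textbf{Step 2.} We sum the $D_i$. Let $L=T^{1/3}$ and $|\theta|\le1/(KL)$. Then
\[
e^{\theta D_i}1\{Z_i\le L\}\le1+\theta D_i+\theta^2D_i^2e^{Z_i}.
\]
Indeed, if $Z_i\le L$, then $|\theta D_i|\le Z_i$ and Taylor's formula applies. Otherwise the left side is zero and the right side is positive. The left side is $\F_i$-measurable, and its conditional mean given $\F_{i-2}$ is therefore at most
\[
1+\theta^2K^2\,\E(Z_i^4e^{Z_i})\le e^{C\theta^2}.
\]
Let $A=\{\max_{i\le n}Z_i\le L\}$, and let $X$ be the sum of the $D_i$ over even $i$, or over odd $i$. Successive conditioning gives $\E(1_Ae^{\theta X})\le e^{Cn\theta^2}$. By Lemma \ref{mom},
\[
\|1_A(y-\E y)\|_{L^q}\le C(\sqrt{nq}+Lq)/T\le C\sqrt{q/T}.
\]
Finally, $\P(A^c)\le Cne^{-2L}\le Ce^{-L}$ and $\|y\|_{L^{2q}}\le C\max_i\|Z_i^2\|_{L^{2q}}\le Cq^2$. Since $L/q\ge T^{1/12}$, the Cauchy--Schwarz inequality gives
\[
\|1_{A^c}(y-\E y)\|_{L^q}\le Cq^2e^{-L/(2q)}\le CT^{-1/2}.
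\]
This proves the moment bound, and Markov's inequality gives the tail bound.\hfill$\Box$

\subsection{Proof of Proposition \ref{lower}}
Let $w=T^{-1}\int_0^T\phi_0\,\dd M_j$. The block $\beta_0$ is unpenalized, so differentiating \eqref{obj} gives $w=T^{-1}\int_0^T\phi_0(\hat\lambda_j-\lambda_j)\,\dd t$. By \eqref{spline},
\[
|w|^2=\langle w^\top\phi_0,\hat\lambda_j-\lambda_j\rangle_T\le Cm_0^{-1/2}|w|\,\|\hat\lambda_j-\lambda_j\|_T .
\]
Thus $\|\hat\lambda_j-\lambda_j\|_T^2\ge c\,m_0|w|^2$. Next, $\E|w|^2=T^{-2}\int_0^T|\phi_0|^2\bar\lambda_j\,\dd t\ge c/T$, again by \eqref{spline}. Lemma \ref{noise}, with $q=4$ and $B$ the whole space, gives $\E|w|^4\le C/T^2$. The Paley--Zygmund inequality yields $\P(|w|^2\ge c/T)\ge c$.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}
Let $B$ be the intersection of the event in Lemma \ref{design} with the event that no $N_k$ has more than $T^{1/4}$ events in a subinterval of $[0,T]$ of length $b$. By Poisson domination, for large $T$,
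\[
\P(B^c)\le p^{-2}+CpT\exp(-T^{1/4})\le2p^{-2}.
\]
Apply Lemma \ref{noise} with $H=\Psi_k$ and $q=4\log p$, for each $j\in[p]$ and $0\le k\le p$. There are at most $2p^2$ such pairs. By Markov's inequality, with probability at least $1-4p^{-2}$, the event $B$ holds and $\sqrt r\,|w|\le C\{(m+\log p)/T\}^{1/2}$ for every pair. By \eqref{spline} and \eqref{block}, $|\beta_k|\le C\sqrt r\,\|\Psi_k^\top\beta_k\|_T$. Hence, if $C_2$ is large enough,
\begin{equation}\label{score}
\Big|\frac2T\int_0^T\Psi_k^\top\beta_k\,\dd M_j\Big|\le\frac{\eta_*}4\|\Psi_k^\top\beta_k\|_T
\qquad\text{for all }j\in[p],\ 0\le k\le p\text{ and all }\beta_k.
\end{equation}

The rest of the proof is deterministic. Define $f_k,f,R$ as in Lemma \ref{design} with $\beta=\hat\beta-\tilde\beta$. Let $S=\{k\in[p]:\tilde\beta_k\ne0\}$ and $R_S=\sum_{k\in S}\|f_k\|_T$. Since $s(T^{-2/5}+m_0/T)\to0$, the Cauchy--Schwarz inequality and \eqref{re} give, for large $T$,
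\begin{equation}\label{RS}
R_S\le C\sqrt s\,\|f\|_T+R/4 .
\end{equation}
Put $\hat a=\|\hat\lambda_j-\lambda_j\|_T$ and $a=\|\Psi^\top\tilde\beta-\lambda_j\|_T$. Compare the values of \eqref{obj} at $\hat\beta$ and $\tilde\beta$. Then use \eqref{score} with $\|f_0\|_T\le\|f\|_T+R$, and finally \eqref{RS}:
\begin{align*}
\hat a^2-a^2&\le\frac2T\int_0^Tf\,\dd M_j+\eta_j(2R_S-R)\\
&\le\frac{\eta_j}4\|f\|_T+\eta_j\Big(2R_S-\frac R2\Big)
\le C\sqrt s\,\eta_j\|f\|_T\le C\sqrt s\,\eta_j(\hat a+a).
\end{align*}
Hence $\hat a\le a+C\sqrt s\,\eta_j$, which is \eqref{oracle}. Squaring and applying Assumption 5 gives \eqref{bound}.\hfill$\Box$

\subsection{Proof of Lemma \ref{forget}}
Let $\epsilon_r=\max_j\sup_{t>t_0+rb}\E|\lambda_j(t)-\lambda_j'(t)|$, so that $\epsilon_0\le\lambda_{\max}$. After $t_0$, the points accepted by exactly one of $N_k$ and $N_k'$ have intensity $|\lambda_k-\lambda_k'|$. For $t>t_0+(r+1)b$, the Lipschitz property therefore gives
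\[
\E|\lambda_j(t)-\lambda_j'(t)|\le\sum_k\int_0^b|\omega_{j,k}(u)|\,\E|\lambda_k(t-u)-\lambda_k'(t-u)|\,\dd u\le\rho\,\epsilon_r .
\]
Thus $\epsilon_r\le\lambda_{\max}\rho^r$. The expected number of disagreements in the stated interval is at most $b\epsilon_r$.\hfill$\Box$

\subsection{Proof of Lemma \ref{mom}}
For $\theta>0$, we have $|X|^q\le\{q/(e\theta)\}^q(e^{\theta X}+e^{-\theta X})$. Take $1/\theta=\sigma/\sqrt q+K$. Then $\sigma^2\theta^2\le q$, so $\E(1_A|X|^q)\le2(q/\theta)^q$.\hfill$\Box$

\subsection{Proof of Lemma \ref{design}}
Let $\mathcal K$ be the class of real functions $g$ supported in $[0,2b]$ with $V(g)\le T\|g\|_2$.

\medskip\noindent\textbf{Step 1.} We show that, with probability at least $1-p^{-2}$, for all $k,l\in[p]$ and $g,\chi\in\mathcal K$,
\begin{equation}\label{unif}
\big|\langle g*N_k,\chi*N_l\rangle_T-\E\langle g*N_k,\chi*N_l\rangle_T\big|\le CT^{-2/5}\|g\|_2\|\chi\|_2 .
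\end{equation}
Assume $\|g\|_2=\|\chi\|_2=1$, and write $\widehat g(\xi)=\int g(v)e^{-2\pi\mathrm i\xi v}\dd v$. By Plancherel's identity,
\[
\int_\R g(t-u)\chi(t-u')\,\dd t=\int\widehat g(\xi)\,\overline{\widehat\chi(\xi)}\,e^{2\pi\mathrm i\xi(u'-u)}\,\dd\xi ,
\]
and both sides vanish if $|u'-u|>2b$. Sum over the events $u$ of $N_k$ and $u'$ of $N_l$ in $[0,T]$. This gives
\[
\Big|\langle g*N_k,\chi*N_l\rangle_T-\int\widehat g(\xi)\,\overline{\widehat\chi(\xi)}\,y(\xi)\,\dd\xi\Big|\le W=\frac{N_k([T-2b,T])\,N_l([T-2b,T])}T .
\]
Here $y(\xi)$ is the statistic $y_{l,k}$ for the function $v\mapsto e^{2\pi\mathrm i\xi v}1\{|v|\le2b\}$, and $W$ accounts for the times $t>T$.

We have $\int|\widehat g\,\widehat\chi|\le1$. Also $|\widehat g(\xi)|\le\min\{\sqrt{2b},V(g)/|\xi|\}$, and likewise for $\chi$, so $|\widehat g\,\widehat\chi|\le CT^2/(1+\xi^2)$. By H\"older's inequality for the measure $|\widehat g\,\widehat\chi|\,\dd\xi$, the left side of \eqref{unif} is at most
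\[
U_{k,l}=\Big\{CT^2\int\frac{|y(\xi)-\E y(\xi)|^q}{1+\xi^2}\,\dd\xi\Big\}^{1/q}+W+\E W,
\]
which does not depend on $g$ or $\chi$. Take $q=4\log p+\log T=O(T^{1/5})$, so that $T^{2/q}\le e^2$ and, for large $T$, $q\le T^{1/4}$. Apply Theorem \ref{conc}, with $2b$ in place of $b$, to the real and imaginary parts of $y(\xi)$. With Fubini's theorem, and Poisson domination for $W$, we get
\[
\|U_{k,l}\|_{L^q}\le C\sqrt{q/T}+Cq^2/T\le CT^{-2/5}.
\]
Markov's inequality proves \eqref{unif} outside an event of probability at most $p^2e^{-q}\le p^{-2}$.

\medskip\noindent\textbf{Step 2.} Let $g_1,\ldots,g_p\in\mathcal K$. For $2b\le t\le T$, Assumption 4 and \eqref{var} give $\E\{\sum_k(g_k*N_k)(t)\}^2\ge\Lambda_{\min}\sum_k\|g_k\|_2^2$. For all $t$, Poisson domination gives $\E\{(g_k*N_k)(t)\}^2\le C\|g_k\|_2^2$. Integrate in $t$ and use \eqref{unif}. For large $T$,
\begin{gather}
c\|g_k\|_2\le\|g_k*N_k\|_T\le C\|g_k\|_2,\label{equiv}\\
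\Big\|\sum_kg_k*N_k\Big\|_T^2\ge\frac{\Lambda_{\min}}2\sum_k\|g_k\|_2^2-CT^{-2/5}\Big(\sum_k\|g_k\|_2\Big)^2.\label{low}
\end{gather}
From now on let $g_k=\beta_k^\top\phi_1$, so that $f_k=g_k*N_k$. By \eqref{spline}, $V(g_k)\le C\sqrt{m_1}\,|\beta_k|\le Cm_1\|g_k\|_2$. Since $m_1=o(T)$, we have $g_k\in\mathcal K$. Now \eqref{block} follows from \eqref{equiv} and \eqref{spline}.

\medskip\noindent\textbf{Step 3.} We remove the background with the difference operator $\nabla f(t)=f(t)-f(t-b)$. For $k\in[p]$, we have $\nabla f_k=(\nabla g_k)*N_k$ almost everywhere. Moreover $\|\nabla g_k\|_2=\sqrt2\,\|g_k\|_2$ and $V(\nabla g_k)\le2V(g_k)$, so $\nabla g_k\in\mathcal K$. Apply \eqref{low} to the $\nabla g_k$ and \eqref{equiv} to the $g_k$:
\begin{equation}\label{diff}
\Big(\sum_{k=1}^p\|f_k\|_T^2\Big)^{1/2}\le C\|\nabla f-\nabla f_0\|_T+CT^{-1/5}R .
\end{equation}
Since $f$ vanishes at negative times, $\|\nabla f\|_T\le2\|f\|_T$. The components $\varphi_l$ of $\phi_0$ satisfy $\sum_l|\nabla\varphi_l|\le2$ and $\int|\nabla\varphi_l|\le bV(\varphi_l)\le C$. By the Cauchy--Schwarz inequality and \eqref{spline},
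\[
\|\nabla f_0\|_T^2\le\frac2T\sum_l\beta_{0,l}^2\int|\nabla\varphi_l|\le C\frac{m_0}T\|f_0\|_T^2\le C\frac{m_0}T\big(\|f\|_T+R\big)^2 .
\]
Substituting these two bounds into \eqref{diff}, and using $m_0\le T$, proves \eqref{re}.\hfill$\Box$

\subsection{Proof of Lemma \ref{noise}}
Fix $\beta\ne0$ and $|\theta|\le1/(T^{1/4}|\beta|_\infty)$, and let $F=\theta\beta^\top H$. The exponential local martingale of $N_j$ is nonnegative and starts at one (Br\'emaud, 1981, Chapter VI), so
\[
\E\exp\Big\{\int_0^TF\,\dd M_j-\int_0^T(e^F-1-F)\lambda_j\,\dd t\Big\}\le1 .
\]
On $B$ we have $|F|\le1$, and hence $e^F-1-F\le F^2$. It follows that $\E(1_Be^{\theta T\beta^\top w})\le\exp(C\theta^2T|\beta|^2/r)$. By Lemma \ref{mom},
\begin{equation}\label{dir}
\|1_B\,\beta^\top w\|_{L^q}\le C\sqrt{q/(rT)}\,|\beta|+2qT^{-3/4}|\beta|_\infty .
\end{equation}
Let $\gamma$ be an independent standard Gaussian vector in $\R^r$. Its moments satisfy
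\[
\|\gamma_1\|_{L^q}\ge c\sqrt q,\qquad\|\gamma\|_{L^q}\le C\sqrt{r+q},\qquad
\big\||\gamma|_\infty\big\|_{L^q}\le C\sqrt{q+\log r}\le CT^{1/8}.
\]
Given the process, $\gamma^\top w$ has the law of $|w|\gamma_1$. Applying \eqref{dir} conditionally on $\beta=\gamma$ therefore gives
\[
c\sqrt q\,\|1_Bw\|_{L^q}\le\|1_B\,\gamma^\top w\|_{L^q}\le C\sqrt{\frac{q(r+q)}{rT}}+CqT^{-5/8}.
\]
Multiply by $\sqrt{r/q}$ and use $\sqrt q\le T^{1/8}$.\hfill$\Box$

\end{document}
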